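\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{theo}{\bf Theorem}[section]
\newtheorem{lem}{\bf Lemma}[section]
\theoremstyle{definition}
\newtheorem{defi}{\bf Definition}[section]
\newtheorem{nota}{\bf Notation}[section]
\numberwithin{equation}{section}

\newcommand{\Z}{\mathbb Z}
\newcommand{\Q}{\mathbb Q}
\newcommand{\Ex}{\mathbb E}
\newcommand{\Hom}{\mathrm{Hom}}
\newcommand{\tr}{\mathrm{tr}\,}
\newcommand{\pf}{\noindent{\bf Proof : }}
\newcommand{\step}[1]{\smallskip\noindent{\it #1}}

\begin{document}

\begin{center}
{\bf\Large Existence of saturated and universally optimal plans\\[3pt] orthogonal through the block factor}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vskip10pt
\noindent{\bf\large Abstract}
\vskip5pt

A plan orthogonal through the block factor (POTB) is called balanced if each factor is spread as evenly as possible in every block and has a completely symmetric C-matrix. Such a plan is universally optimal for each factor. We prove that for every block size $k\geq 2$ and every number of levels $s\geq 2$ there are infinitely many balanced POTBs which are exactly saturated. No prime power condition is needed. The same holds for asymmetrical experiments with any given proportions of the numbers of levels. For unequal block sizes in given proportions, we find a necessary and sufficient condition for a saturated balanced POTB to exist.

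We also obtain saturated, universally optimal plans for symmetrical experiments with nested rows and columns. All these plans are very large. Finally, we prove a conjecture of Bagchi and Bagchi on a $2^6$ experiment in two blocks of size five.

\section{Introduction}

Optimal main effect plans whose treatment factors need not be orthogonal to the nuisance factors were obtained by Morgan and Uddin (1996) for nested rows and columns. Plans on small blocks followed, in Mukerjee, Dey and Chatterjee (2002), Das and Dey (2004) and Bose and Bagchi (2007). Bagchi (2010) isolated the underlying property and introduced plans orthogonal through the block factor (POTB). Bagchi (2015) called a POTB balanced if each factor forms a BIBD with the blocks. Balanced POTBs are universally optimal, and they include the PERGOLAs of Rees and Preece (1999).

The aim of this line of work is to have optimality with as few runs as possible. The ideal is a universally optimal plan which is also saturated, so that its main effects use every degree of freedom within blocks. The available series mostly give up one of these two properties. In the saturated POTBs of Bagchi (2007) on blocks of size four, the factors with many levels are not balanced. The universally optimal series of Bagchi and Bagchi (2020) are not saturated. Their two-level series on blocks of size five, which improves on Jacroux and Kealy-Dichone (2015), uses seven eighths of the degrees of freedom and is E-optimal. To our knowledge, published plans with both properties are confined to special parameters, such as those supplied by Hadamard matrices and by generalised Hadamard matrices over groups of prime power order.

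In this paper we show that the ideal is attained for every common block size and all numbers of levels, provided that the number of factors is suitably chosen. For unequal block sizes there is one obstruction to a saturated balanced POTB, and we show that there is no other as long as only the proportions are prescribed. These results come from a general existence theorem for orthogonal matrices partitioned into submatrices from a given finite set.

Several tools are adapted from earlier work. Replacing rows and columns by orthogonal functions on a larger set goes back to Wallis (1971) and McFarland (1973). Substitution into anticommuting matrices is the method of orthogonal designs [see Geramita and Seberry (1979) and Craigen (1995)]. Producing signs from Gauss sums is the idea of de Launey and Dawson (1994). Lemma \ref{bundle} is a variant of the decomposition theorem of H\"aggkvist (1989), and Lemma \ref{frames} simulates a die by biased coins, in the spirit of Feldman et al.\ (1993).

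Section 2 contains the definitions and some elementary lemmas. In Section 3 we prove the general theorem [see Theorem \ref{array}]. In Section 4.1 we obtain the criterion for saturated balanced POTBs [see Theorem \ref{main}], their existence for all equal block sizes, and the asymptotically least number of blocks for a given number of factors [see Theorem \ref{equal}]. Section 4.2 deals with nested rows and columns [see Theorem \ref{rowcol}]. In Section 4.3 we prove the conjecture of Bagchi and Bagchi (2020) [see Theorem \ref{small}].

\section{Preliminaries}

We use the additive fixed effects model, with uncorrelated errors of equal variance. All block sizes and numbers of levels are at least two.

\begin{nota}
(a) $J$ denotes an all-one matrix and $K_s=I_s-J_s/s$.

(b) Consider a plan on blocks of sizes $k_1,\dots,k_b$. A treatment factor $A$ has $s_A$ levels and design matrix $X_A$. Let $P_B$ be the projection onto the span of the block indicators, and put $V_A=(I-P_B)X_A$. The C-matrix of $A$, adjusted for the blocks and all other factors, is $C_A$.

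(c) An assignment of $s$ levels to $k$ runs is given by its $k\times s$ incidence matrix $X$. If its level frequencies are $f_1,\dots,f_s$, then $\tr X^TK_kX=k-\sum f_i^2/k$. This is largest exactly when the $f_i$ differ by at most one. Such an assignment is called {\bf even}, and the largest value is denoted by $\nu(k,s)$. Thus $\nu(k,s)>0$, and $\nu(k,s)=k-1$ if $k\leq s$.
\end{nota}

A plan in which all main effects are estimable satisfies
\begin{equation}\label{df}
\sum_A (s_A-1)\leq \sum_j (k_j-1).
\end{equation}
It is {\bf saturated} if equality holds.

\begin{defi}
A plan is a {\bf POTB} if $V_A^TV_{A'}=0$ whenever $A\neq A'$. A POTB is {\bf balanced} if every factor $A$ is assigned evenly in every block and $V_A^TV_A$ is a multiple of $K_{s_A}$.
\end{defi}

These are the optimality conditions used in Bagchi and Bagchi (2020). For a common block size $k<s_A$, balance means that $A$ forms a BIBD with the blocks.

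\begin{lem}\label{opt}
A balanced POTB is universally optimal for each factor, among all plans for the same experiment with the same block sizes. If the experiment is symmetrical, it is also universally optimal for all the orthonormal main effect contrasts together.
\end{lem}

\pf In any plan, $\tr C_A\leq \tr V_A^TV_A\leq\sum_j\nu(k_j,s_A)$. In a balanced POTB, $C_A=V_A^TV_A$ is completely symmetric and attains this bound. In the symmetrical case the C-matrix of all the contrasts is a scalar matrix of maximum trace. By Kiefer (1975), these properties imply universal optimality. $\Box$

\medskip
We shall construct the matrix $[V_A]$ directly, as an array with one entry for each block and each factor.

\begin{nota}
(a) A {\bf space} is a finite dimensional vector space over $\Q$ with a rational positive definite inner product. Scalars are extended to real or complex numbers when needed. A {\bf measure} has finite support and non-negative rational masses, and $[v]$ is the unit mass at $v$. All random objects have distributions of this kind.

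(b) Let $R,L$ be spaces, and give $\Hom(L,R)$ the trace inner product. An $r\times c$ array $W$ with entries in $\Hom(L,R)$ is a linear map $L^c\to R^r$. It is {\bf tight of weight} $w>0$ if $WW^*=wI$ and $W^*W=wI$. To {\bf take copies} of $W$ is to replace it by a direct sum $I\otimes W$.

(c) The {\bf second moment} of a measure is $Q(\mu)=\sum\mu(v)\,v\otimes v$. That of an array is $Q(W)=\sum W_{xy}\otimes W_{xy}$. The symbol $\propto$ means equality up to a positive factor. A second moment is {\bf isotropic} if it is a positive multiple of $I=\sum e\otimes e$, summed over an orthonormal basis. It is {\bf admissible} if it is $\propto Q(W)$ for some tight array $W$ with rational entries.
\end{nota}

\begin{lem}\label{adm}
(a) Let $\{x_a\}$ and $\{y_c\}$ be orthogonal rational bases of $R$ and $L$, and put $e_{ac}=x_ay_c^*/(|x_a||y_c|)$. If $(p_{ac})$ is a positive rational matrix with constant row sums and constant column sums, then $\sum p_{ac}\,e_{ac}\otimes e_{ac}$ is admissible. In particular, an isotropic second moment is admissible.

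(b) The tensor product of two admissible second moments is admissible.
\end{lem}

\pf (a) We may take $(p_{ac})$ integral, with row sums $r$ and column sums $r'$. The natural basis of $R^r$ has $r$ copies of each $x_a$, and that of $L^{r'}$ has $r'$ copies of each $y_c$. Match the two bases so that $p_{ac}$ pairs are of type $(a,c)$. Using $\pm e_{ac}$ on each such pair gives an isometry. In the direct sum over all choices of signs the cross terms of the second moment cancel, so this sum has the required second moment.

To make the entries rational, replace $e_{ac}$ by the $4\times4$ array $O_{ac}\otimes x_ay_c^*$, where $O_{ac}$ is rational and $O_{ac}O_{ac}^T=|x_a|^{-2}|y_c|^{-2}I_4$. The four squares theorem gives a quaternion matrix of this kind. The array stays tight and its second moment is multiplied by $4$.

(b) Take the Kronecker product of the two arrays. $\Box$

\begin{defi}
A {\bf bundling} of an array $W$ is obtained by taking copies, dividing the rows into bundles of equal size, and dividing the columns into bundles of equal size. A row bundle and a column bundle meet in a {\bf box}. The array, or its support, is {\bf $N$-spread} if it has a bundling with both sizes $N$ and exactly one non-zero entry in each box.
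\end{defi}

Clearly, the Kronecker product of an $N$-spread support and an $N'$-spread support is $NN'$-spread.

\begin{lem}\label{bundle}
(a) A bundling with sizes $N_1,N_2$ gives, for any common multiple $N$ of these, a bundling with both sizes $N$ whose boxes have the same non-zero contents, in the same proportions.

(b) Suppose that the non-zero entries of each row of $W$ are divided into $t$ classes. Then $W$ has a bundling in which the non-zero entries of each box are the members of one class, lying in distinct columns, and all classes occur equally often. In particular, if all rows have the same positive number of non-zero entries, then $W$ is $N$-spread for every multiple $N$ of some integer.
\end{lem}

\pf (a) Take copies of the bundled array indexed by $(i,j)$, with $i\leq N/N_2$ and $j\leq N/N_1$. Merge corresponding row bundles having the same $i$, and corresponding column bundles having the same $j$. Each new box consists of one old box and zeros.

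(b) Let $W$ have $r$ rows, and number the classes of each row by $\Z_t$. Let $d_y\in\Z_t^r$ list the class numbers of the entries of column $y$, with $0$ for a zero entry. Take copies indexed by $f\in\Z_t^r$. Put row $x$ of copy $f$ in the bundle $(x,f_x)$, and column $y$ of copy $f$ in the bundle $f-d_y$. The box formed by the bundles $(x,i)$ and $h$ contains a copy of $W_{xy}$ exactly when $(d_y)_x=i-h_x$, and then it contains just one. $\Box$

\begin{defi}
Let $H$ be a square array in which each position is empty or holds an element of $\Z_n$, $n\geq2$. For a character $\chi$ of $\Z_n$, let $\chi(H)$ be the entrywise image, with $0$ in the empty positions. We call $H$ a {\bf weighing matrix over $\Z_n$} of weight $w>0$ if $\chi(H)\chi(H)^*=wI$ for all $\chi\neq1$. Its support is the set of non-empty positions. Identity matrices, adjoints and Kronecker products over $\Z_n$ are defined so as to commute with every $\chi$.
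\end{defi}

The following facts are classical [see Paley (1933), Geramita and Seberry (1979) and Jungnickel and Kharaghani (2004)].

\begin{lem}\label{classical}
(a) If $\pi\equiv3\pmod 4$ is a prime, there is a Hadamard matrix of order $\pi+1$. Hence every positive integer divides the order of a Hadamard matrix.

(b) For every $g$ there are $g$ symmetric, pairwise anticommuting, signed permutation matrices with disjoint supports. Their sum is a $(0,\pm1)$-matrix which is tight of weight $g$.

(c) For a prime $\ell\equiv1\pmod n$ there is a {\bf conference matrix} over $\Z_n$, that is, a weighing matrix of order $\ell+1$ and weight $\ell$ with empty diagonal.
\end{lem}

The second part of (a) follows from Dirichlet's theorem. For (b), take $\left[\begin{smallmatrix}1&0\\0&-1\end{smallmatrix}\right]^{\otimes(i-1)}\otimes\left[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right]\otimes I_2^{\otimes(g-i)}$, $1\leq i\leq g$. For (c), apply a homomorphism of $GF(\ell)^*$ onto $\Z_n$ to $\det(x,y)$, where $x,y$ run over representatives of the points of the projective line.

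\section{Tight arrays with prescribed entries}

This section is devoted to the following result.

\begin{theo}\label{array}
Let $\rho$ and $\tilde\rho$ be orthogonal representations of $\Z_n$ on the spaces $R$ and $L$, with $\sum_j\rho(j)=0$ and $\sum_j\tilde\rho(j)=0$. Let $\mu$ be a probability measure on $\Hom(L,R)$, with support $S$. Assume that

(i) $\mu$ is invariant under all the maps $v\mapsto\rho(i)v\tilde\rho(j)$;

(ii) all members of $S$ have the same positive norm;

(iii) $Q(\mu)$ is admissible.

Then there are tight arrays with all their entries in $S$. Their numbers of rows include an increasing infinite sequence in which the ratio of consecutive terms tends to $1$.
\end{theo}

We first obtain entries in $\pm S$. Next we remove the signs, at the cost of introducing zeros. Finally we remove the zeros.

\subsection{Prescribing the entries up to sign}

\begin{defi}
Let $W$ be an array with entries in a finite dimensional vector space $E$ over $\Q$. A {\bf transform} of $W$ is an array $O_1(I\otimes W)O_2$, where each $O_i$ is a square rational matrix with $O_iO_i^T\propto I$.
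\end{defi}

A transform of a transform is a transform. Transforms preserve tightness, and they preserve the second moment up to a positive factor. Apart from signs, this is the only restriction on the distribution of the entries.

\begin{theo}\label{signed}
Let $W\neq0$ be an array over $E$, and let $\mu$ be a measure on $E\setminus\{0\}$ with $Q(\mu)\propto Q(W)$. Then $W$ has a transform without zero entries in which the entries, taken up to sign, occur with frequencies proportional to $\mu$.
\end{theo}

\pf In this proof we set $[-v]=[v]$ and $[0]=0$. Let $\mathcal R$ be the set of measures proportional to the frequencies of the non-zero entries in some transform of $W$. It is closed under the dilations $v\mapsto av$, $0\neq a\in\Q$. A {\it move} is a replacement
\begin{equation}\label{move}
\kappa+2c[u]+2c[v]\ \longrightarrow\ \kappa+c[u+v]+c[u-v],
\end{equation}
where $\kappa$ is a measure and $c\geq0$ is rational.

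\step{Step 1 : $\mathcal R$ is closed under moves.} Take a transform realising the left side of (\ref{move}). After taking copies and rescaling the measure, we may assume that $\kappa$ and $c$ are integral, that the left side counts the entries exactly, and that the number of rows is the order $h$ of a Hadamard matrix. Take $h$ copies of this array, and put row $x$ of copy $i$ in the bundle $x+i \pmod h$. The rows in a bundle have disjoint supports. Multiply each bundle by a Hadamard matrix. Every row of the result contains, up to sign, exactly the non-zero entries counted by the left side of (\ref{move}).

Divide each row into $2c$ pairs $\{u,v\}$ and the singletons counted by $\kappa$. Apply Lemma \ref{bundle}, with $N$ the order of a Hadamard matrix $H$. Multiply every row bundle on the left, and every column bundle on the right, by $H$. A box holding a singleton $z$ is filled with entries $\pm z$. A box holding a pair is filled with entries $\pm(u+v)$ and $\pm(u-v)$. These two kinds are equally frequent, because $u$ and $v$ lay in distinct columns and distinct rows of $H$ are orthogonal. This realises the right side of (\ref{move}).

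The case $c=0$ shows that every member of $\mathcal R$ is realised without zero entries. So it is enough to prove that $\mu\in\mathcal R$.

\step{Step 2 : Moves can be reversed within $\mathcal R$.} Start from the right side of (\ref{move}). Apply the moves $[z]\to\frac14[2z]$ to all of $\kappa$, and the move $[u+v]+[u-v]\to\frac12[2u]+\frac12[2v]$ to the rest. Then dilate by $\frac12$ and multiply all masses by $4$. This gives the left side.

Write $\sim$ for the equivalence relation generated by the moves. It respects sums and positive rational multiples, and $\mathcal R$ is a union of its classes.

\step{Step 3 : If $Q(\mu_1)=Q(\mu_2)$ and the two supports generate the same lattice $\Lambda$, then $\mu_1\sim\mu_2$.} A move with small $c$ adds $u\pm v$ to a support containing $u$ and $v$, and removes nothing. Therefore, by moves within $\Lambda$, the support of either $\mu_i$ can be made to contain any given finite subset of $\Lambda\setminus\{0\}$.

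Consider a linear functional on the signed measures on $\Lambda$ which vanishes on every
$$[u+v]+[u-v]-2[u]-2[v],\qquad u,v\in\Lambda.$$
It is a function $\Lambda\to\Q$ obeying the parallelogram law, and so it is a quadratic form, by the argument of Jordan and von Neumann (1935). Hence it vanishes on $\mu_1-\mu_2$. It follows that $\mu_1-\mu_2$ is a rational linear combination of the displayed expressions. Thus $\mu_1+\kappa\sim\mu_2+\kappa$ for a sufficiently large measure $\kappa$ on $\Lambda$.

By the first paragraph, there is a rational $\varepsilon>0$ such that each $\mu_i$ is equivalent to a measure $\geq\varepsilon\kappa$. The same is then true of every rational convex combination $\mu_3$ of $\mu_1$ and $\mu_2$. Choose an integer $d$ with $(d-1)\varepsilon\geq1$. Then
$$(d-1)\mu_3+\mu_1\sim(d-1)\mu_3+\mu_2 .$$
Using this $d$ times, we replace the summands of $d\mu_1$ by $\mu_2$ one at a time. Hence $\mu_1\sim\mu_2$.

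\step{Step 4 : Changing the lattice.} Let $v_1,\dots,v_p$ be the support of $\mu$, generating the lattice $\Lambda$. Let the entries of $W$ generate $\Lambda'$. As the second moments are proportional, these lattices span the same subspace. After dilating $W$, we have $h\Lambda'\subseteq\Lambda\subseteq\Lambda'$ for some positive integer $h$.

By the first paragraph of Step 3, some transform has its entries in $\Lambda'$ and contains every $v_i$, up to sign. Take $p$ copies of it. In the $i$th copy, mark the row and the column of one entry $\pm v_i$. For a row or column $x$, let $O_x=hI_{2h}-J_{2h}$ if $x$ is marked and $O_x=hI_{2h}$ otherwise. In both cases $O_xO_x^T=h^2I$. So we get a transform on replacing the entry $z$ in each position $(x,y)$ by the array $z\,(O_x\otimes O_y)$.

The new entries lie in $h\Lambda'$, except for those which come from the marked entries. The latter are integral multiples of the $v_i$, and they include each $\pm v_i$. Thus the entries of this transform generate exactly $\Lambda$. By Step 3, $\mu\in\mathcal R$. $\Box$

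\subsection{Removing the signs}

\begin{defi}
A {\bf sign quadruple} over $\Z_n$ consists of four weighing matrices $E_{ij}$, $i,j\in\{0,1\}$, with a common support, such that
$$\chi(E_{00})\chi(E_{10})^*+\chi(E_{01})\chi(E_{11})^*=0\quad\mbox{for all }\chi\neq1 .$$
\end{defi}

\begin{lem}\label{quad}
(a) Suppose that a sign quadruple over $\Z_n$ exists, and let $(\sigma_{xy})$ be any $\pm1$ matrix. Then there are weighing matrices $E^{xy}$ over $\Z_n$, with a common support and weight $w$, such that for each $\chi\neq1$,
$$\chi(E^{xy})=\sigma_{xy}\sqrt w\,U_x\tilde U_y$$
for some unitary matrices $U_x,\tilde U_y$ depending on $\chi$.

(b) A sign quadruple without empty positions exists over $\Z_q$ for every prime $q\geq5$.
\end{lem}

\pf (a) Let the quadruple have weight $w_0$. Put $U_0=I$, $U_1=\chi(E_{10})\chi(E_{00})^*/w_0$ and $\tilde U_j=\chi(E_{0j})/\sqrt{w_0}$. Then $\chi(E_{ij})=(-1)^{ij}\sqrt{w_0}\,U_i\tilde U_j$. Define $E^{xy}$ as a Kronecker product with one factor for each position $(x_0,y_0)$ at which $\sigma$ is $-1$. That factor is $E_{ij}$, where $i=1$ exactly when $x=x_0$, and $j=1$ exactly when $y=y_0$.

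(b) Let $\eta$ be the quadratic character. Choose $a_0,a_1\notin\{0,1\}$ such that $1-1/a_0=4$ and $1-1/a_1$ is a non-square. Let $E_{ij}$ have $(x,y)$th entry $(x-y)^2/(a_i-j)$, for $x,y\in\Z_q$. On the vector $(\chi(2ty))_y$, the circulant $\chi(E_{ij})$ has the eigenvalue
$$\eta(a_i-j)\,\chi\big(-(a_i-j)t^2\big)\sum_z\chi(z^2),$$
whose modulus is $\sqrt q$. So $\chi(E_{0j})\chi(E_{1j})^*$ has the eigenvalue $q\,\eta(a_0-j)\eta(a_1-j)\chi((a_1-a_0)t^2)$. By the choice of the $a_i$, the values for $j=0$ and $j=1$ are opposite. $\Box$

\medskip
We shall use (a) in the following way. For any complex array $(Y_{xy})$, the array $(\sigma_{xy}Y_{xy}\otimes\chi(E^{xy}))$ is obtained from $\sqrt w\,(Y\otimes I)$ by multiplying on both sides by unitary maps which do not depend on $Y$.

\begin{theo}\label{sparse}
Under the hypotheses of Theorem \ref{array}, there is a tight array with entries in $S\cup\{0\}$.
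\end{theo}

\pf Fix a prime $q>\max(n,3)$. Put $g=2q-1$ and $\Omega=\{+,-,0,1,\dots,g\}$. Let $\gamma_i$, $i\in\Omega$, be matrices as in Lemma \ref{classical}(b).

A function $f:\Z_q\to\Hom(L,R)$ has the mean $\bar f$ and the Fourier coefficients $f^\chi=q^{-1}\sum_xf(x)\overline{\chi(x)}$. The translate $f(\cdot+e)$ has the same mean and the coefficients $\chi(e)f^\chi$. For an array $A$ of functions, $\bar A$ and $A^\chi$ are defined entrywise. We shall build an array of functions in which the means and the other coefficients form tight arrays of the same weight.

\step{Step 1 : The basic arrays.} We construct arrays $A_i$, $i\in\Omega$, all of the same size, whose entries are functions with values in $S\cup\{0\}$. They will satisfy
\begin{equation}\label{basic1}
A_i^\chi=\sqrt\omega\;U_\chi(\gamma_i\otimes I)\tilde U_\chi\qquad(\chi\neq1),
\end{equation}
with a rational $\omega>0$ and unitary maps independent of $i$, and also
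\begin{equation}\label{basic2}
\bar A_-=-\bar A_+,\qquad Q(\bar A_+)\propto Q(\mu),\qquad \bar A_i=0\quad(0\leq i\leq g).
\end{equation}

Let $E$ be the vector space of all families $(f_i)_{i\in\Omega}$ of functions. Let $W_0$ be tight with $Q(W_0)\propto Q(\mu)$. Let $d_x$ be the function on $\Z_q$ which is $q-1$ at $x$ and $-1$ elsewhere. Define an array $W$ over $E$ by taking its $i$th component to be
$$\bigoplus_{x\in\Z_q}(\gamma_i\otimes W_0)\,d_x .$$
Since $d_x^\chi=\overline{\chi(x)}$, these components satisfy a relation of the form (\ref{basic1}). Hence so do the components of any transform of $W$. Also $Q(W)\propto I_\Omega\otimes K_q\otimes Q(\mu)$.

Now draw $v$ from $\mu$, and form a random family of one of the following kinds. Components which are not mentioned are zero.
\begin{itemize}
\item For one $i\in\{0,\dots,g\}$, let $f_i$ be a uniformly random arrangement on $\Z_q$ of the $n$ vectors $\rho(j)v$ and $q-n$ zeros. Its mean is $0$.
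\item Arrange $v$ and $q-1$ zeros at random. Independently, arrange the vectors $\rho(j)v$, $j\neq0$, and $q-n+1$ zeros at random. Toss a fair coin to decide which of these functions is $f_+$ and which is $f_-$. Then $\bar f_+=-\bar f_-=\pm v/q$.
\end{itemize}
Centre each function by putting $f^\circ=f-\bar f$. The centred families are non-zero. For the functions just described, $\Ex\,f^\circ(x)\otimes f^\circ(x)$ is $\frac nqQ(\mu)$ in the first case and $(\frac n{2q}-\frac1{q^2})Q(\mu)$ in the second. The values of $f^\circ$ are exchangeable and sum to zero, so its second moment is $\propto K_q\otimes Q(\mu)$. Given $v$ and the coin, $f_+^\circ$ and $f_-^\circ$ are independent with expectation zero, so their cross moments vanish. Therefore a suitable mixture of the $g+2$ kinds has centred second moment $\propto Q(W)$.

By Theorem \ref{signed}, $W$ has a transform with entries $\sigma_{xy}F_{xy}^\circ$, where $\sigma_{xy}=\pm1$ and each $F_{xy}$ is one of the above families. After taking copies, we may assume that the uncentred families occur in exactly the proportions of the mixture. Apply Lemma \ref{quad} to $\sigma$, over $\Z_q$. In the position $(x,y)$, put the array obtained from $E^{xy}$ by writing $F_{xy}(\cdot+e)$ in place of each entry $e$. Let $A_i$ be the $i$th component of the result. Then (\ref{basic1}) follows from the remark after Lemma \ref{quad}. Translation preserves means, so (\ref{basic2}) holds as well.

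\step{Step 2 : A tight array made of means.} A subarray of the size of $A_+$ will be called a {\it tile}. To {\it rearrange} a tile is to permute its rows and its columns, to multiply each row on the left by some $\rho(i)$, and to multiply each column on the right by some $\tilde\rho(j)$. These operations preserve $S\cup\{0\}$.

Consider a uniformly random rearrangement of $\bar A_+$. Two entries in different rows are uncorrelated since $\sum\rho(i)=0$, and two entries in different columns are uncorrelated since $\sum\tilde\rho(j)=0$. By (\ref{basic2}) and the invariance of $\mu$, the second moment of the random tile is thus $\propto I\otimes Q(\mu)$. It is admissible by Lemma \ref{adm}.

Apply Theorem \ref{signed}, treating tiles as entries. We get a tight array $Z_0$, of rational weight $\omega_0$, each tile of which is a rearrangement of $\bar A_+$ or of $\bar A_-$. Since both $Z_0$ and $A_+^\chi$ are invertible, $Z_0$ has as many rows of tiles as columns of tiles.

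\step{Step 3 : Matching the weights.} We choose primes $\ell_1,\dots,\ell_g\equiv1\pmod q$ such that, with $\tau=1+\sum\ell_i$, the number $w=\omega\tau/\omega_0$ is an integer. It suffices to make $\tau$ divisible by a given multiple $M$ of $q$. By Dirichlet's theorem, choose $\ell_2=\dots=\ell_g\equiv1\pmod q$ so that $1+(2q-2)\ell_2$ is prime to $M$. This requirement is automatic at the primes dividing $q(2q-2)$, and at any other prime dividing $M$ it excludes just one non-zero residue. Then choose $\ell_1\equiv-1-(2q-2)\ell_2\pmod M$. This forces $\ell_1\equiv1\pmod q$.

Let $F_i$ be a conference matrix of weight $\ell_i$ over $\Z_q$. Let $T_i$ be the Kronecker product of $g$ matrices of orders $2(\ell_1+1),\dots,2(\ell_g+1)$, in which the $i$th factor is $\left[\begin{smallmatrix}\emptyset&F_i\\F_i^*&\emptyset\end{smallmatrix}\right]$ and the others are identities. Let $N$ be the order of the $T_i$. Their supports are disjoint and avoid the diagonal. For $\chi\neq1$, the matrices $\chi(T_i)$ are Hermitian, they commute, and $\chi(T_i)^2=\ell_iI$.

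For $j\in\{+,-,0\}$, form an array $G_j$ of $N\times N$ tiles. The diagonal tiles are $A_j$. Wherever $T_i$ has an entry $e$, the tile is $A_i$ translated by $e$. All other tiles are zero. The Hermitian matrix
$$I\otimes\gamma_j+\sum_{i=1}^g\chi(T_i)\otimes\gamma_i$$
has square $\tau I$. So, by (\ref{basic1}), $G_j^\chi$ is tight of weight $\omega\tau$ for every $\chi\neq1$. Moreover, $\bar G_j=I_N\otimes\bar A_j$.

Let $Z_1$ be the Kronecker product of a tight $(0,\pm1)$-matrix of weight $w$ with $Z_0$. It too is tight of weight $\omega\tau$.

\step{Step 4 : Placing the arrays $G_j$.} Every row and every column of tiles of $Z_1$ has the same number $d$ of non-zero tiles. Choose $D$ such that $P=(q^D-1)/(q-1)\geq d$. Take copies so that $Z_1$ has at least $P$ rows of tiles. Mark all the non-zero tiles, and also $P-d$ zero tiles in each row and column. This is possible because the zero tiles form a regular bipartite graph, which splits into perfect matchings. Number the marked tiles $1,\dots,e_0$.

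If tile $e$ is zero, put $G(e)=G_0$. If it is a rearrangement of $\bar A_\pm$, let $G(e)$ be $G_\pm$ with that rearrangement applied to all its tiles. Then $G(e)^\chi$ is still tight of weight $\omega\tau$.

Let $Z$ be the direct sum of copies of $Z_1$ indexed by $(x,y)$, where $0\leq x<N$ and $y\in\Z_{Ne_0}$. We fill an array $\mathcal A$ of the size of $Z$ with functions. For each $e$ and $y$, place $G(e)$ so that its $x$th diagonal tile falls on tile $e$ of the copy $(x,y+ex)$, for $0\leq x<N$. Use the zero function in all remaining positions.

The diagonal tiles cover each marked tile of $Z$ exactly once. An off-diagonal tile lies in the rows of a copy $(x_1,y_1)$ and in the columns of a copy $(x_2,y_2)$, where $x_1\neq x_2$ and $y_1-y_2\equiv e(x_1-x_2)\pmod{Ne_0}$. This congruence determines $e$, and then $y$ is determined. So the placed arrays do not overlap. Further, $\bar{\mathcal A}=Z$, and each row and each column of $\mathcal A$ belongs to exactly $P$ placed arrays.

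\step{Step 5 : Expansion.} There are $P$ non-zero linear forms on $\Z_q^D$, no two of them proportional. For each row of $\mathcal A$, assign these forms bijectively to the placed arrays through that row. Do the same for each column. Let $f$ be an entry of a placed array, and let $l,l'$ be the forms assigned to that array in the row and the column of $f$. Replace $f$ by the $q^D\times q^D$ array with the entries
$$f\big(l(x)+l'(y)\big)=\bar f+\sum_{\chi\neq1}f^\chi\,\chi(l(x))\,\chi(l'(y)),\qquad x,y\in\Z_q^D .$$
Replace the other entries by zero arrays. All the new entries lie in $S\cup\{0\}$.

The constant function $1$ and the functions $\chi\circ l$ are precisely the characters of $\Z_q^D$, each occurring once. Pass to these orthogonal bases in the rows and in the columns. Our array becomes $q^D$ times the direct sum of $Z$ and of the arrays $G(e)^\chi$, one for each placed array and each $\chi\neq1$. All these summands are tight of weight $\omega\tau$. Hence our array is tight. $\Box$

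\subsection{Removing the zeros}

\begin{lem}\label{quadn}
A sign quadruple exists over $\Z_n$ for every $n\geq2$.
\end{lem}

\pf Let $R_0$ be the space of vectors in $\Q^n$ with sum zero, and let $\rho_0$ be the cyclic shift on it. Take $R=L=R_0^3$ with the diagonal action, but double the inner product on the third summand of $R$. For endomorphisms $v_{ij}$ of $R_0$, put
$$\Phi(v_{ij})=\begin{bmatrix}v_{00}&v_{01}\\v_{10}&v_{11}\end{bmatrix}\oplus v_{00}.$$
Let $\mu$ be the distribution of $\Phi(\rho_0(e_{ij}))$, where the $e_{ij}$ are independent and uniform on $\Z_n$. Conditions (i) and (ii) of Theorem \ref{array} are clear.

To check (iii), consider $\Phi((-1)^{ij}\rho_0(a_i+b_j))$, with independent uniform $a_i,b_j$. Each of its values is a tight $1\times1$ array of weight $2$. In both random maps, the four arguments of $\Phi$ are pairwise independent with expectation zero, and each is uniform on $\rho_0(\Z_n)$ up to a fixed sign. So the second moments agree, and a direct sum of these $1\times1$ arrays shows that $Q(\mu)$ is admissible.

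Theorem \ref{sparse} gives a tight array, of weight $2w$ say. Reading off the $e_{ij}$ from its non-zero entries gives four arrays $E_{ij}$ with a common support. By the third summand, $\rho_0(E_{00})$ is tight of weight $w$. By the first two summands, the $2\times2$ array $(\rho_0(E_{ij}))$ is tight of weight $2w$. Hence all four $\rho_0(E_{ij})$ are tight of weight $w$, and the two rows are orthogonal. Every $\chi\neq1$ occurs in $\rho_0$, so the result follows. $\Box$

\begin{defi}
A {\bf $u$-family of order $N$} over $\Z_n$ consists of $u$ weighing matrices of order $N$ and weight $N/u$ whose supports partition the $N^2$ positions.
\end{defi}

The point of the next lemma is that $u$ does not depend on $M$.

\begin{lem}\label{family}
For each $n\geq2$ there is an integer $u$ with the following property. For every $M$ there are $u$-families over $\Z_n$ whose orders are divisible by $M$ and form an increasing infinite sequence with ratio of consecutive terms tending to $1$.
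\end{lem}

\pf We begin with three observations.

(1) Kronecker products of a $u$-family of order $N$ with the $c$ cyclic permutation matrices of order $c$ form a $cu$-family of order $cN$.

(2) Let a support be $N$-spread. In its bundling, shift the rows cyclically by $i$ within every bundle, and the columns by $j$. The $N^2$ supports so obtained partition all the positions.

(3) Let $H$ be an $N$-spread weighing matrix of weight $t$, and let $H_1,\dots,H_u$ be a $u$-family of order $N$. In the bundling of $H$, multiply each row bundle on the left by $H_i$ and each column bundle on the right by $H_j$. As each box has a single entry, the product is again an array over $\Z_n$. These products form a $u^2$-family. Its order is $N^2t$, since there are $Nt$ column bundles.

Now let $H_\alpha,H_\beta$ be Hadamard matrices of orders $\alpha\geq\beta\geq1$. Let $F$ be a conference matrix of prime weight $\ell\equiv1\pmod n$. For $\chi\neq1$, the matrix
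\begin{equation}\label{sum}
\begin{bmatrix}H_\alpha\otimes I\otimes I&I\otimes H_\beta\otimes\chi(F)\\ I\otimes H_\beta^T\otimes\chi(F)^*&-H_\alpha^T\otimes I\otimes I\end{bmatrix}
\end{equation}
is tight of weight $\tau=\alpha+\beta\ell$. Let $\Sigma$ be its support. Each non-zero entry is of the form $\sigma_{xy}\chi(e)$. Here $x,y$ denote the row and the column with their last coordinates omitted, so that $\sigma$ does not depend on $\ell$. Using Lemmas \ref{quadn} and \ref{quad}(a), replace this entry by $E^{xy}+e$. We get a weighing matrix $G(\alpha,\beta)$ over $\Z_n$ with support $\Sigma\otimes\Pi$, where $\Pi$ does not depend on $\ell$. By Lemma \ref{bundle}, $\Pi$ is $N_0$-spread for some $N_0$.

\step{The case $\alpha=\beta=1$.} Here $\Sigma=\left[\begin{smallmatrix}I&J-I\\J-I&I\end{smallmatrix}\right]$, and interchanging the two halves of the columns turns $\Sigma$ into its complement. Combine this with (2), applied to $\Pi$. We get a $u_1$-family of order $c_1(\ell+1)$, with $u_1$ and $c_1$ independent of $\ell$. This is not yet enough, because $\ell+1\equiv2\pmod n$.

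\step{The support $\Sigma$ is $2N$-spread, where $N=\alpha\beta(\ell+1)$.} Index the rows and the columns of (\ref{sum}) by $\{0,1\}\times X$, where $X=\Z_\alpha\times\Z_\beta\times\Z_{\ell+1}$. Put
$$D_1=\Z_\alpha\times\{0\}\times\{0\},\qquad D_2=\{0\}\times\Z_\beta\times(\Z_{\ell+1}\setminus\{0\}).$$
The position $((i,x),(i',y))$ belongs to $\Sigma$ when either $i=i'$ and $y-x\in D_1$, or $i\neq i'$ and $y-x\in D_2$.

A coset of $X$ in the group $\Gamma=\Z_\tau\times X$ can be partitioned into translates of $D_1$. It can also be partitioned into $\alpha$ translates of $D_2$ and $\beta$ translates of $D_1$. Use the second way on $\beta(\ell+1)\leq\tau$ cosets and the first way on the others. By counting, this partitions $\Gamma$ into sets $e_j+D_1$ and $d_j+D_2$, $1\leq j\leq N$. Since $D_i=-D_i$, the sets $-e_j+D_1$ and $-d_j+D_2$ also partition $\Gamma$.

Take copies of $\Sigma$ indexed by $(j,z)$, with $z\in\Z_\tau\subset\Gamma$. Bundle them as follows.
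$$\begin{array}{ll}
\mbox{row }(0,x)\mapsto(0,\,z+x),\qquad&\mbox{row }(1,x)\mapsto(1,\,z+x+e_j+d_j),\\
\mbox{column }(0,y)\mapsto z+y+e_j,&\mbox{column }(1,y)\mapsto z+y+d_j.
\end{array}$$
A row bundle has one row for each $j$, and a column bundle has two columns for each $j$. In the bundle $(0,a)$, the $j$th row has one entry in each column bundle of $(a+e_j+D_1)\cup(a+d_j+D_2)$. In the bundle $(1,a)$, the corresponding set is $(a-e_j+D_1)\cup(a-d_j+D_2)$. So each box has exactly one entry. The claim now follows from Lemma \ref{bundle}(a).

\step{Conclusion.} It follows that $G(\alpha,\beta)$ is $c_2(\ell+1)$-spread, for a multiple $c_2$ of $c_1$ which is independent of $\ell$. By (1) and (3), there is a $u$-family of order
$$c_3(\ell+1)^2(\alpha+\beta\ell),$$
where the integers $u$ and $c_3$ depend only on $n,\alpha,\beta$.

Take $\beta$ divisible by $4n$. Take $\alpha=\pi+1$, for a prime $\pi>\beta$ with $\pi\equiv-1-\beta\pmod{\beta n}$. Then $\alpha=a\beta$, with $a\equiv-1\pmod n$. This fixes $u$. Given $M$, write $M=M_1M_2$, where $M_1$ divides a power of $n$ and $M_2$ is prime to $n$. Let $\ell$ run over the primes with
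$$\ell\equiv-a\pmod{nM_1},\qquad\ell\equiv-1\pmod{M_2}.$$
Then $\ell\equiv1\pmod n$, and the order above is divisible by $M$. By the prime number theorem for arithmetic progressions, the ratio of consecutive values of $\ell$ tends to $1$. $\Box$

\begin{defi}
Let $Y$ be a finite set, and let $P\neq0$ be a subspace of $\Q^Y$, with orthogonal projection $\Pi_P$. We say that $P$ is {\bf framed} if there is a random map $\phi:Y\to\Z_n$ such that the column vectors $\chi(\phi)$ satisfy
$$\Ex\,\chi(\phi)\chi(\phi)^*=\frac{|Y|}{\dim P}\,\Pi_P\quad\mbox{for all }\chi\neq1 .$$
\end{defi}

In that case $\chi(\phi)$ always lies in the complex span of $P$. By adding an independent uniform constant to $\phi$, we may also assume that $\Ex\,\chi(\phi)=0$.

\begin{lem}\label{frames}
For all $n\geq2$ and $u\geq1$, some $\Q^Y$ is the orthogonal sum of $u$ framed subspaces of equal dimension.
\end{lem}

\pf Let $n$ divide $m$. In $\Q^m$, the line of constants is framed by $\phi=0$. Its orthogonal complement is framed by a uniformly random map taking each value $m/n$ times. Tensor products of framed subspaces are framed, by sums of independent maps. Orthogonal sums of framed subspaces are framed, by mixing the maps in proportion to the dimensions.

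Associate with $\Q^m$ a coin having probability $1/m$ of heads. Let heads stand for the constants and tails for their complement. For finitely many independent coins of this kind, an event then stands for a framed subspace of the tensor product, and its probability is the relative dimension of that subspace. Disjoint events give orthogonal subspaces. So we need a partition into $u$ events of equal probability. It is enough to produce an event of probability $1/r$ for each $r\geq2$, since we can use these for $r=u,u-1,\dots,2$ in turn, with fresh coins each time.

Put $m=nr$ and $a=m-1$. First, every $p\in[0,1)$ of the form $ax/m^d$, with $x$ an integer, is the probability of an event. To see this, assume as we may that $d\geq a$, and toss the coin $d$ times. In units of $a/m^d$, an outcome with $j\geq1$ tails has mass $a^{j-1}$. There are $\binom dj\geq a$ such outcomes for $1\leq j<d$. In increasing order, each of these masses is at most one more than the sum of the preceding ones. Hence every integer from $0$ to their total $(m^d-1)/a$ is a sum of some of them.

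Now put $m'=rm^{a-1}$ and $p=(m^a-1)/(am')$. Here $n$ divides $m'$, $m'$ divides $m^a$, and $m^a\equiv1\pmod{a^2}$. Also $p<m/(ar)\leq1$. So $p$ is of the above form. Toss the coin for $m$. After heads, require heads from the coin for $m'$. After tails, require an independent event of probability $p$. The total probability is $1/(mm')+ap/m=1/r$. $\Box$

\medskip
\noindent{\bf Proof of Theorem \ref{array} : } Take $u$ from Lemma \ref{family}. By Lemma \ref{frames}, write $\Q^Y=P_1\oplus\dots\oplus P_u$, with projections $\Pi_i$. Let $\phi_i$ and $\psi_i$ frame $P_i$, with $\Ex\,\chi(\phi_i)=\Ex\,\chi(\psi_i)=0$. Let $v$ have the distribution $\mu$, and take all these independent. Define $Y\times Y$ arrays
$$\hat v_{ij}=\Big(\rho(\phi_i(y))\,v\,\tilde\rho(\psi_j(y'))\Big)_{y,y'\in Y},\qquad\hat v=\sum_{i,j}\hat v_{ij}.$$
Each $\hat v_{ij}$ has all its entries in $S$. We regard $\hat v$ as an element of $\Hom(\Q^Y\otimes L,\,\Q^Y\otimes R)$. Since $\rho$ and $\tilde\rho$ are sums of non-trivial characters,
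\begin{equation}\label{corner}
(\Pi_i\otimes I)\,\hat v\,(\Pi_j\otimes I)=\hat v_{ij}.
\end{equation}

We check that the distribution $\hat\mu$ of $\hat v$ satisfies the hypotheses of Theorem \ref{array}, for the representations $I\otimes\rho$ and $I\otimes\tilde\rho$. Condition (i) is inherited from $\mu$. Condition (ii) holds because the $\hat v_{ij}$ are mutually orthogonal, by (\ref{corner}). For (iii), write $v=\sum v_{\chi\chi'}$, where $\rho(i)v_{\chi\chi'}\tilde\rho(j)=\chi(i)\chi'(j)v_{\chi\chi'}$. As $\mu$ is invariant, distinct components are uncorrelated as complex random vectors. Now
$$\hat v=\sum_{\chi,\chi'\neq1}\xi_\chi\zeta_{\chi'}^T\otimes v_{\chi\chi'},\qquad\xi_\chi=\sum_i\chi(\phi_i),\quad\zeta_{\chi'}=\sum_j\chi'(\psi_j),$$
and $\Ex\,\xi_\chi\xi_\chi^*=\Ex\,\zeta_{\chi'}\zeta_{\chi'}^*=u\sum\Pi_i=uI$. Hence $Q(\hat\mu)=u^2\,I\otimes Q(\mu)$, which is admissible by Lemma \ref{adm}.

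Theorem \ref{sparse} gives a tight array $W$ whose non-zero entries lie in the support of $\hat\mu$. These entries have equal norms, so all rows contain the same number of them, and so do all columns. Thus $W$ is $N$-spread for all multiples $N$ of some $M$. By Lemma \ref{family}, choose such an $N$ for which there is a $u$-family $H_1,\dots,H_u$ of order $N$. The operators
$$\mathcal H=\sum_i\rho(H_i)\otimes\Pi_i\quad\mbox{and}\quad\tilde{\mathcal H}=\sum_j\tilde\rho(H_j)\otimes\Pi_j$$
act on $(\Q^Y\otimes R)^N$ and $(\Q^Y\otimes L)^N$ respectively, and both are tight of weight $N/u$. In the bundling of $W$, multiply each row bundle on the left by $\mathcal H$ and each column bundle on the right by $\tilde{\mathcal H}$. The result is tight.

Consider a box whose single non-zero entry $\hat v$ was in the position $(a,c)$. For any position $(x,x')$ of this box, there is exactly one $i$ with $H_i(x,a)$ non-empty and exactly one $j$ with $H_j(c,x')$ non-empty. By (\ref{corner}), the new entry in that position is
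$$\rho(H_i(x,a))\;\hat v_{ij}\;\tilde\rho(H_j(c,x')).$$
This is a $Y\times Y$ array with all its entries in $S$. So, read as an array over $\Hom(L,R)$, the result is as required. Its number of rows is $N^2t|Y|$, where $t$ is the number of non-zero entries in a column of $W$. The last assertion of the theorem therefore follows from Lemma \ref{family}. $\Box$

\section{Construction of saturated optimal plans}

\subsection{Plans orthogonal through the block factor}

\begin{nota}\label{type}
Fix a list $k_1,\dots,k_b$ of block sizes and a list $s_1,\dots,s_m$ of numbers of levels. Repetitions are allowed. A plan is {\bf of type} $(\lambda,\lambda')$ if it has $\lambda$ blocks for each member of the first list and $\lambda'$ factors for each member of the second. Put
$$\theta_i=\frac1{s_i-1}\sum_{j=1}^b\nu(k_j,s_i),\qquad1\leq i\leq m.$$
\end{nota}

\begin{theo}\label{main}
A saturated balanced POTB of type $(\lambda,\lambda')$ exists for some positive integers $\lambda,\lambda'$ if and only if
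\begin{equation}\label{criterion}
\frac1{k_j-1}\sum_{i=1}^m\frac{\nu(k_j,s_i)}{\theta_i}\quad\mbox{does not depend on }j.
\end{equation}
In that case the possible values of $\lambda$ include an increasing infinite sequence in which the ratio of consecutive terms tends to $1$.
\end{theo}

\pf Suppose that such a plan exists. For a factor $A$ corresponding to $s_i$, comparison of traces gives $V_A^TV_A=\lambda\theta_iK_{s_i}$. So $V_AV_A^T/(\lambda\theta_i)$ is an orthogonal projection of rank $s_i-1$. These projections are mutually orthogonal. As the plan is saturated, their sum is $I-P_B$. Adding the diagonal entries over a block of size $k_j$, we get
$$\frac{\lambda'}\lambda\sum_i\frac{\nu(k_j,s_i)}{\theta_i}=k_j-1 .$$
This gives (\ref{criterion}).

Conversely, assume (\ref{criterion}). Let $R_j\subset\Q^{k_j}$ and $L_i\subset\Q^{s_i}$ be the spaces of vectors with sum zero. Give $R_j$ the usual inner product, and give $L_i$ the usual one multiplied by $\theta_i$. Put $R=\bigoplus R_j$ and $L=\bigoplus L_i$. Let $n$ be a common multiple of all the $k_j$ and $s_i$, and let $\Z_n$ act on each summand by cyclic shifts. Then $\sum\rho(j)=0$ and $\sum\tilde\rho(j)=0$.

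For each pair $(j,i)$, choose independently a uniformly random even assignment $X_{ji}$ of $s_i$ levels to $k_j$ runs. Let $\mu$ be the distribution of the map $L\to R$ whose components are $K_{k_j}X_{ji}:L_i\to R_j$. As $K_{k_j}X_{ji}$ annihilates the all-one vector, this component has squared norm $\nu(k_j,s_i)/\theta_i$. So conditions (i) and (ii) of Theorem \ref{array} hold.

The distribution of each component is invariant under all permutations of the runs and of the levels. This action on $\Hom(L_i,R_j)$ is non-trivial and absolutely irreducible. So the component has expectation zero and, by Schur's lemma, second moment $p_{ji}I$, where
$$p_{ji}=\frac{\nu(k_j,s_i)}{\theta_i(k_j-1)(s_i-1)} .$$
Distinct components are uncorrelated. Further, $\sum_j(k_j-1)p_{ji}=1$ by the definition of $\theta_i$, and $\sum_i(s_i-1)p_{ji}$ is independent of $j$ by (\ref{criterion}). Hence $Q(\mu)$ is admissible, by Lemma \ref{adm}(a).

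Theorem \ref{array} now gives a tight $\lambda\times\lambda'$ array over the support of $\mu$, of weight $w$ say. Choose even assignments representing its entries. They specify the level of every factor in every run of a plan of type $(\lambda,\lambda')$. The restriction of the array to the copy of $L_i$ which belongs to a factor $A$ is $V_A$. Tightness therefore gives $V_A^TV_{A'}=0$ for $A\neq A'$, and $V_A^TV_A=w\theta_iK_{s_i}$. So the plan is a balanced POTB. A tight array is invertible, so $\lambda\dim R=\lambda'\dim L$, which is equality in (\ref{df}). The statement on the values of $\lambda$ is part of Theorem \ref{array}. $\Box$

\begin{theo}\label{equal}
(a) Let $k,s_1,\dots,s_m\geq2$ be arbitrary. For infinitely many $\lambda'$ there is a saturated balanced POTB for an $(s_1\times\dots\times s_m)^{\lambda'}$ experiment on blocks of size $k$. It is universally optimal for every factor. If the $s_i$ are equal, it is universally optimal for all the main effect contrasts together.

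(b) The same holds for blocks of several sizes, in any given rational proportions, provided that no block size exceeds $\min s_i$.

(c) Fix $s,k\geq2$. The least number of blocks of size $k$ in a balanced POTB for an $s^m$ experiment is $(1+o(1))\,m(s-1)/(k-1)$ as $m\to\infty$.
\end{theo}

\pf Condition (\ref{criterion}) is trivial in (a). It holds in (b) because $\nu(k_j,s_i)=k_j-1$. Optimality follows from Lemma \ref{opt}. In (c), the lower bound is (\ref{df}). For the upper bound, take the first plan with at least $m$ factors in the sequence of Theorem \ref{main}, and delete the surplus factors. $\Box$

\medskip
\noindent{\bf Example : } For a symmetrical experiment, (\ref{criterion}) says that $\nu(k_j,s)/(k_j-1)$ is constant. For $s=2$ this ratio is $h/(2h-1)$ both for $k=2h-1$ and for $k=2h$. So two different block sizes can occur together in a saturated balanced two-level POTB exactly when they are $2h-1$ and $2h$. For $s=3$ the ratio is $5/6$ for $k=4$ and $1$ for $k=2$. Hence no saturated balanced POTB has the block sizes $4,4,2$ of the three-level series of Bagchi and Bagchi (2020), however often these are repeated.

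\medskip
\noindent{\bf Remark : } If $s$ divides $k$, a balanced POTB for an $s^m$ experiment is an orthogonal array of strength two. Letting $k$ grow in Theorem \ref{equal}(c), we see that for every fixed $s$ the least number of runs of such an array is $(1+o(1))\,m(s-1)$, which is asymptotically Rao's bound. For $k=s$, the plans in (a) are symmetric nets [see Jungnickel (1979)]. Likewise, Theorem \ref{array} with $R=L=R_0$ and $\mu$ uniform on $\rho_0(\Z_n)$, in the notation of Lemma \ref{quadn}, gives generalised Hadamard matrices over every finite cyclic group.

\subsection{Plans orthogonal through a pair of factors}

We now take the set up of Morgan and Uddin (1996). There are $b$ blocks, each having $k_1$ rows and $k_2$ columns, and the row and column effects are nested within blocks. Let $P_T$ be the projection onto the span of all the row and column indicators. Two factors $A,A'$ are orthogonal through the row and column factors if $X_A^T(I-P_T)X_{A'}=0$.

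\begin{theo}\label{rowcol}
Let $k_1,k_2,s\geq2$. For infinitely many $b$ there is a plan for an $s^m$ experiment in this set up, with $m(s-1)=b(k_1-1)(k_2-1)$, in which every two treatment factors are orthogonal through the row and column factors. The plan is universally optimal for each factor and for all the main effect contrasts together.
\end{theo}

\pf Let $R$ be the range of $K_{k_1}\otimes K_{k_2}$ and let $L$ be the range of $K_s$. Let $\Z_{k_1s}$ act by shifting the rows and the levels cyclically. Choose an assignment $X$ of the levels to one block which maximises the norm of $(K_{k_1}\otimes K_{k_2})X$. This norm is positive. Let $\mu$ be uniform on the orbit of this map under all permutations of rows, columns and levels. That action on $\Hom(L,R)$ is absolutely irreducible, so $Q(\mu)$ is isotropic and hence admissible.

As in the proof of Theorem \ref{main}, a tight array over the support of $\mu$ is a saturated plan with the stated orthogonality. Its C-matrices are all equal to the same multiple of $K_s$. They have maximum trace by the choice of $X$. Optimality follows as in Lemma \ref{opt}. $\Box$

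\subsection{A small plan}

Balanced POTBs need not exist for small numbers of blocks, even when (\ref{df}) permits them. Consider a $2^6$ experiment on two blocks of size five. Let $T$ be the array with the rows $00110$, $01010$, $01100$. Let $\mathcal P_2$ be the plan with the blocks $\left[\begin{smallmatrix}T\\T\end{smallmatrix}\right]$ and $\left[\begin{smallmatrix}T\\J-T\end{smallmatrix}\right]$, the columns being the runs. With the levels coded as $\pm1$, the C-matrix of its contrasts is $I_2\otimes(8I_3+\frac85J_3)$. A balanced POTB would have the C-matrix $\frac{48}5I_6$. The following was conjectured by Bagchi and Bagchi (2020).

\begin{theo}\label{small}
The plan $\mathcal P_2$ is A-optimal in this set up, and no plan has the C-matrix $\frac{48}5I_6$.
\end{theo}

\pf For $\mathcal P_2$ we have $\tr C^{-1}=21/32$, whereas $\frac{48}5I_6$ would give $20/32$. So it is enough to show that $\tr C^{-1}\geq21/32$ for every plan with non-singular $C$.

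A factor which is not even in both blocks has diagonal entry at most $8$. Code each of the other factors so that its sum on the first block is $1$. Divide these factors into two classes, according as the sum on the second block is $1$ or $-1$. Two columns in the same class differ in an even number of runs, so their inner product is $2$ modulo $4$. Hence the submatrix $C_h$ of a class of size $h\geq1$ has diagonal entries $48/5$, and its other entries are at least $8/5$ in absolute value. Its eigenvalues $x_i$ therefore satisfy
$$\sum(x_i-8)=8h/5,\qquad\sum(x_i-8)^2\geq(8h/5)^2 .$$

Put $a=8+8h/5$. We claim that $\sum1/x_i\geq(h-1)/8+1/a$. If some $x_i\geq a$, the eigenvalues majorise $(a,8,\dots,8)$, and the claim follows by convexity. Otherwise it follows on summing the inequalities
$$\frac1{x_i}=\frac18-\frac{x_i-8}{64}+\frac{(x_i-8)^2}{64x_i}\geq\frac18-\frac{x_i-8}{64}+\frac{(x_i-8)^2}{64a}.$$
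Thus $\tr C_h^{-1}\geq\frac18\big(h-\frac h{h+5}\big)$.

For any partition of the factors, $\tr C^{-1}$ is at least the sum of the traces of the inverses of the corresponding principal submatrices. Use the two classes, of sizes $h_1$ and $h_2$, and take the remaining factors singly. Since $h_1+h_2\leq6$ and $h/(h+5)$ is increasing and concave,
$$\tr C^{-1}\geq\frac18\Big(6-\frac{h_1}{h_1+5}-\frac{h_2}{h_2+5}\Big)\geq\frac18\Big(6-\frac34\Big)=\frac{21}{32}.\qquad\Box$$

\noindent{\bf Discussion : } Theorem \ref{main} decides which proportions of block sizes and numbers of levels admit a saturated balanced POTB. It does not decide which numbers of blocks do, and the plans it produces are far too large for practical use. The order of the smallest saturated balanced POTB, as a function of $s$ and $k$, remains to be found.

\section{References}
\begin{enumerate}
\item Bagchi, B. and Bagchi, S. (2020). Aspects of optimality of plans orthogonal through other factors. arXiv preprint.

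\item Bagchi, S. (2007). Orthogonal main effect plans on blocks of small size. arXiv:math/0701157.

\item Bagchi, S. (2010). Main effect plans orthogonal through the block factor. Technometrics, vol. 52, p: 243--249.

\item Bagchi, S. (2015). Perfect Graeco-Latin balanced incomplete block designs and related designs. arXiv:1507.07336.

\item Bose, M. and Bagchi, S. (2007). Optimal main effect plans in blocks of small size. Statist. Probab. Lett., vol. 77, p: 142--147.

\item Craigen, R. (1995). Signed groups, sequences, and the asymptotic existence of Hadamard matrices. J. Combin. Theory Ser. A, vol. 71, p: 241--254.

\item Das, A. and Dey, A. (2004). Optimal main effect plans with non-orthogonal blocks. Sankhya, vol. 66, p: 378--384.

\item de Launey, W. and Dawson, J.E. (1994). An asymptotic result on the existence of generalised Hadamard matrices. J. Combin. Theory Ser. A, vol. 65, p: 158--163.

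\item Feldman, D., Impagliazzo, R., Naor, M., Nisan, N., Rudich, S. and Shamir, A. (1993). On dice and coins: models of computation for random generation. Inform. and Comput., vol. 104, p: 159--174.

\item Geramita, A.V. and Seberry, J. (1979). Orthogonal Designs: Quadratic Forms and Hadamard Matrices. Marcel Dekker.

\item H\"aggkvist, R. (1989). Decompositions of complete bipartite graphs. In Surveys in Combinatorics 1989, Cambridge University Press, p: 115--147.

\item Jacroux, M. and Kealy-Dichone, B. (2015). On the E-optimality of blocked main effects plans when $n\equiv2\pmod4$. Sankhya B, vol. 77, p: 165--174.

\item Jordan, P. and von Neumann, J. (1935). On inner products in linear, metric spaces. Ann. of Math., vol. 36, p: 719--723.

\item Jungnickel, D. (1979). On difference matrices, resolvable transversal designs and generalized Hadamard matrices. Math. Z., vol. 167, p: 49--60.

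\item Jungnickel, D. and Kharaghani, H. (2004). Balanced generalized weighing matrices and their applications. Le Matematiche, vol. 59, p: 225--261.

\item Kiefer, J. (1975). Construction and optimality of generalized Youden designs. In A Survey of Statistical Design and Linear Models, North-Holland, p: 333--353.

\item McFarland, R.L. (1973). A family of difference sets in non-cyclic groups. J. Combin. Theory Ser. A, vol. 15, p: 1--10.

\item Morgan, J.P. and Uddin, N. (1996). Optimal blocked main effects plans with nested rows and columns and related designs. Ann. Statist., vol. 24, p: 1185--1208.

\item Mukerjee, R., Dey, A. and Chatterjee, K. (2002). Optimal main effect plans with non-orthogonal blocking. Biometrika, vol. 89, p: 225--229.

\item Paley, R.E.A.C. (1933). On orthogonal matrices. J. Math. Phys., vol. 12, p: 311--320.

\item Rees, D.H. and Preece, D.A. (1999). Perfect Graeco-Latin balanced incomplete block designs (pergolas). Discrete Math., vol. 197/198, p: 691--712.

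\item Wallis, W.D. (1971). Construction of strongly regular graphs using affine designs. Bull. Austral. Math. Soc., vol. 4, p: 41--49.
\end{enumerate}

\end{document}
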